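# The Gap Safe Sphere from a Single Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening rules accelerate sparse solvers by removing variables that provably vanish at the optimum. The Gap Safe rules of Ndiaye, Fercoq, Gramfort and Salmon rest on one theorem: the dual solution lies within distance $\sqrt{2\,\mathrm{Gap}/(\gamma\lambda^2)}$ of every dual feasible point. The proofs we know of go through the strong convexity of the conjugate of a smooth function. We show that this step can be dropped. The bound expresses the decrease obtained by one gradient step on a linearly tilted loss, started at the optimal prediction. The proof uses only elementary calculus. It also establishes the uniqueness of the dual solution, strong duality and the primal-dual link equation, so none of these has to be quoted.

## 1. Introduction

In regression with a sparsity enforcing penalty, most coefficients of the solution are zero. El Ghaoui et al. (2012) observed that some of these zeros can be certified in advance, given a *safe region*, that is, a set containing the dual solution. Fercoq et al. (2015) built such a region for the Lasso from the duality gap. Its extension to smooth losses and group-decomposable norms, the *Gap Safe sphere*, is the main theorem of Ndiaye et al. (2017, Theorem 6).

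Their proof quotes the theorem that the conjugate of a smooth convex function is strongly convex. It then applies a first-order optimality condition to the constrained dual problem, and concludes by weak duality. Later treatments also work from the curvature of the dual (Ndiaye et al., 2020; Dantas et al., 2021; Yamada and Yamada, 2021; Tran et al., 2025).

The proof given here works with the loss itself. The dual objective at $\theta$ is the infimum of the loss tilted by a linear term. At the optimal prediction, this tilted loss is at most the optimal primal value, and its gradient is $\lambda(\theta-\hat\theta)$, where $\hat\theta$ is the dual solution. One gradient step lowers it by at least $\frac{\gamma\lambda^2}{2}\|\theta-\hat\theta\|_2^2$, and cannot take it below its infimum. This route has the following advantages:

- it uses no strong convexity, no subdifferential, and no property of conjugates beyond their definition,
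- it proves along the way the duality relations that turn the sphere into a screening rule,
- it uses convexity of the loss only once, and shows that the screening test is safe without it.

Combining a tilt with a gradient step is a textbook device, used to prove co-coercivity of gradients (Nesterov, 2004, Theorem 2.1.5). The inequality it produces is the refined Fenchel-Young inequality on which Tran et al. (2025) base their safe ball. We claim neither as new. Our contribution is to derive the whole theorem from this device, without the convex duality theory used so far.

Section 2 fixes the notation and proves the one inequality we need. Section 3 proves the theorem and the screening rule. Section 4 compares the argument with earlier ones.

## 2. Notation and Background on Gradient Steps

The design matrix is $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times p}$, and $\mathcal G$ is a partition of $\{1,\dots,p\}$ into groups. For $g\in\mathcal G$, we write $\beta_g$ and $X_g$ for the corresponding coordinates of $\beta$ and columns of $X$. Each group carries a norm $\Omega_g$, with dual norm $\Omega_g^D(u)=\max_{\Omega_g(v)\le1}\langle u,v\rangle$. We set
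$$\Omega(\beta)=\sum_{g\in\mathcal G}\Omega_g(\beta_g),\qquad \Omega_g^D(X_g)=\max_{\|u\|_2\le1}\Omega_g^D(X_g^\top u).$$
The conjugate of a function $h$ is $h^*(u)=\sup_z\,\langle u,z\rangle-h(z)$.

The following fact is classical. We include its proof so that nothing has to be quoted.

**Proposition 1 (Gradient Step)** *If $\varphi:\mathbb R^n\to\mathbb R$ has a $1/\gamma$-Lipschitz gradient, then for every $z\in\mathbb R^n$,*
$$\inf\varphi+\frac\gamma2\|\nabla\varphi(z)\|_2^2\le\varphi(z).$$

**Proof** Let $u=\nabla\varphi(z)$. For $t\ge 0$, the Lipschitz bound and the Cauchy-Schwarz inequality give $\langle\nabla\varphi(z-tu),u\rangle\ge(1-t/\gamma)\|u\|_2^2$. Integrating over $t\in[0,\gamma]$ yields $\varphi(z)-\varphi(z-\gamma u)\ge\frac\gamma2\|u\|_2^2$. ∎

## 3. Gap Safe Framework via Tilted Losses

We keep the setting of Ndiaye et al. (2017, Section 3). Let $\lambda,\gamma>0$, and let $f_1,\dots,f_n:\mathbb R\to\mathbb R$ be convex with $1/\gamma$-Lipschitz derivatives. Then $f(z):=\sum_i f_i(z_i)$ is convex on $\mathbb R^n$ and has a $1/\gamma$-Lipschitz gradient. As in that paper, the estimator is any
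$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}P_\lambda(\beta),\qquad P_\lambda(\beta):=f(X\beta)+\lambda\Omega(\beta).\tag{1}$$
(Remark 6 treats the case where the minimum is not attained.) The dual problem is to maximize
$$D_\lambda(\theta):=-\sum_{i=1}^nf_i^*(-\lambda\theta_i)\quad\text{over}\quad\Delta_X:=\{\theta\in\mathbb R^n:\ \forall g\in\mathcal G,\ \Omega_g^D(X_g^\top\theta)\le1\},$$
and the duality gap is $\mathrm{Gap}_\lambda(\beta,\theta):=P_\lambda(\beta)-D_\lambda(\theta)$. No relation between the two problems is assumed.

Define the *tilted loss*
$$L_\theta(z):=f(z)+\lambda\langle\theta,z\rangle .$$
It is also convex with a $1/\gamma$-Lipschitz gradient. The definitions of $f_i^*$ and $\Omega_g^D$ read
$$D_\lambda(\theta)=\inf L_\theta,\qquad\qquad \theta\in\Delta_X\iff\forall v\in\mathbb R^p,\ \langle\theta,Xv\rangle\le\Omega(v).\tag{2}$$
For the equivalence, sum over the groups in one direction, and take $v$ supported on a single group in the other.

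### 3.1 The Safe Sphere

**Theorem 2 (Gap Safe Sphere, Ndiaye et al. (2017))** *The dual problem has a unique solution $\hat\theta$, and*
$$\forall\beta\in\mathbb R^p,\ \forall\theta\in\Delta_X,\qquad\|\hat\theta-\theta\|_2\le r(\beta,\theta):=\sqrt{\frac{2\,\mathrm{Gap}_\lambda(\beta,\theta)}{\gamma\lambda^2}}.\tag{3}$$
*Moreover, $\hat\theta=-\nabla f(X\hat\beta)/\lambda$ and $D_\lambda(\hat\theta)=P_\lambda(\hat\beta)$.*

**Proof** Let $\hat z=X\hat\beta$ and *define* $\hat\theta:=-\nabla f(\hat z)/\lambda$, so that $\nabla L_\theta(\hat z)=\lambda(\theta-\hat\theta)$. For $\theta\in\Delta_X$, Proposition 1 and (2) give
$$\boxed{\;D_\lambda(\theta)+\frac{\gamma\lambda^2}{2}\|\theta-\hat\theta\|_2^2\ \le\ L_\theta(\hat z)\ \le\ P_\lambda(\hat\beta).\;}\tag{4}$$
Since $P_\lambda(\hat\beta)\le P_\lambda(\beta)$, this proves (3).

It remains to see that $\hat\theta$ is the dual solution. For $v\in\mathbb R^p$ and $t>0$, the triangle inequality gives
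$$0\le P_\lambda(\hat\beta+tv)-P_\lambda(\hat\beta)\le f(\hat z+tXv)-f(\hat z)+t\lambda\Omega(v).$$
Dividing by $\lambda t$ and letting $t\to0$, we get $\langle\hat\theta,Xv\rangle\le\Omega(v)$, so $\hat\theta\in\Delta_X$. The function $t\mapsto P_\lambda(t\hat\beta)=f(t\hat z)+t\lambda\Omega(\hat\beta)$ on $(0,\infty)$ is minimal at $t=1$, so its derivative vanishes there:
$$\langle\hat\theta,X\hat\beta\rangle=\Omega(\hat\beta).\tag{5}$$
Finally, $L_{\hat\theta}$ is convex with zero gradient at $\hat z$, so $D_\lambda(\hat\theta)=L_{\hat\theta}(\hat z)$, which equals $P_\lambda(\hat\beta)$ by (5). By (4), every other point of $\Delta_X$ has a strictly smaller dual value. ∎

### 3.2 The Screening Rule

The proof of the theorem is complete. The screening rule follows from it with no further input.

**Corollary 3 (Safe Sphere Test)** *Let $\beta\in\mathbb R^p$, let $\theta\in\Delta_X$ have a finite dual value, and let $g\in\mathcal G$. For every solution $\hat\beta$ of (1),*
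$$\Omega_g^D(X_g^\top\theta)+r(\beta,\theta)\,\Omega_g^D(X_g)<1\quad\Longrightarrow\quad\hat\beta_g=0.$$

**Proof** For $h\in\mathcal G$, let $c_h=\Omega_h^D(X_h^\top\hat\theta)$. Feasibility of $\hat\theta$ gives $c_h\le1$. By (3) and the triangle inequality, the test gives $c_g<1$. By (5),
$$\sum_{h\in\mathcal G}\Omega_h(\hat\beta_h)=\sum_{h\in\mathcal G}\langle X_h^\top\hat\theta,\hat\beta_h\rangle\le\sum_{h\in\mathcal G}c_h\,\Omega_h(\hat\beta_h),$$
which forces $\Omega_g(\hat\beta_g)=0$. ∎

### 3.3 Scope of the Argument

**Remark 4 (Other Losses)** Once $D_\lambda(\theta)$ is written as $\inf L_\theta$, separability of $f$ plays no role. The multi-task and multinomial models are therefore covered as well.

Convexity of $f$ was used only for the equality $D_\lambda(\hat\theta)=L_{\hat\theta}(\hat z)$, which Corollary 3 does not need. Hence the test is safe for every global minimizer $\hat\beta$ of (1) even when the smooth loss is not convex. The sphere then contains $-\nabla f(X\hat\beta)/\lambda$, although this point need not solve the dual problem and the optimal gap may be positive.

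**Remark 5 (A Second Step)** For convex $f$, one more gradient step recovers the smaller "RYU" ball of Tran et al. (2025, Theorem 4.1) for Problem (1). Let $\rho=-\nabla f(X\beta)/\lambda$. Proposition 1, applied to $L_{\hat\theta}$ at $X\beta$, gives
$$P_\lambda(\hat\beta)+\frac{\gamma\lambda^2}{2}\|\hat\theta-\rho\|_2^2\le L_{\hat\theta}(X\beta)\le P_\lambda(\beta).$$
Adding (4) yields $\|\hat\theta-\theta\|_2^2+\|\hat\theta-\rho\|_2^2\le r(\beta,\theta)^2$. By the parallelogram identity, $\hat\theta$ lies in the ball with center $(\theta+\rho)/2$ and squared radius $r(\beta,\theta)^2/2-\|\theta-\rho\|_2^2/4$.

**Remark 6 (Unattained Minimum)** A primal solution is part of the setting of Ndiaye et al. (2017), and one exists whenever $f$ is bounded below. Even without one, the dual solution is unique and satisfies (3), provided that $D_\lambda(\theta_0)>-\infty$ for some $\theta_0\in\Delta_X$. (If there is no such point, every radius is infinite.)

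Indeed, $P_\lambda\ge D_\lambda(\theta_0)$ by (2), so $P_\lambda+\epsilon\lambda\Omega$ is coercive and has a minimizer for each $\epsilon>0$. Theorem 2 for the norm $(1+\epsilon)\Omega$ gives a point $\theta_\epsilon\in(1+\epsilon)\Delta_X$ with $D_\lambda(\theta_\epsilon)\ge\inf P_\lambda$ and
$$\forall\beta\in\mathbb R^p,\ \forall\theta\in\Delta_X,\qquad D_\lambda(\theta)+\frac{\gamma\lambda^2}{2}\|\theta-\theta_\epsilon\|_2^2\le P_\lambda(\beta)+\epsilon\lambda\Omega(\beta).$$
Taking $(\beta,\theta)=(0,\theta_0)$ shows that the points $\theta_\epsilon$ are bounded. Let $\hat\theta$ be a cluster point as $\epsilon\to0$. It lies in $\Delta_X$ and satisfies (3). As an infimum of affine functions, $D_\lambda$ is upper semicontinuous, so $D_\lambda(\hat\theta)\ge\inf P_\lambda$. Taking the infimum over $\beta$ in (3) then shows that $\hat\theta$ is the unique dual solution.

## 4. Alternative Proofs: a Brief Survey

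The earlier proofs are short once their prerequisites are granted, so a comparison has to count those prerequisites. Table 1 lists them.

| | Ndiaye et al. (2017) | Yamada and Yamada (2021) | Tran et al. (2025) | This paper |
|---|---|---|---|---|
| Strong convexity of $f^*$ | quoted | assumed | quoted | not used |
| Gradients or subgradients of conjugates | used | used | used | not used |
| Strong duality or primal-dual optimality relations | stated without proof; needed for the test, not for the sphere | from Fenchel-Rockafellar duality | from Fenchel-Rockafellar duality | obtained within the proof |

Table 1: Tools from convex analysis behind the Gap Safe sphere and its test.

### 4.1 Strong Concavity of the Dual

Ndiaye et al. (2017) obtain the quadratic term from Hiriart-Urruty and Lemaréchal (1993, Theorem 4.2.2): the conjugate of a convex function with a $1/\gamma$-Lipschitz gradient is $\gamma$-strongly convex. That result concerns all pairs of dual points. We do not reprove it. Inequality (4) only evaluates the infimum defining $D_\lambda(\theta)$ at the single point $\hat z-\gamma\lambda(\theta-\hat\theta)$.

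Their proof also uses the condition $\langle\nabla D_\lambda(\hat\theta),\theta-\hat\theta\rangle\le0$, although this gradient need not exist. For instance, the loss $f_i(z)=\frac12\max(|z-y_i|-1,0)^2$ has conjugate $f_i^*(u)=uy_i+|u|+u^2/2$, and $\hat\theta_i$ sits at the kink whenever $|x_i^\top\hat\beta-y_i|\le1$. This is easily repaired with directional derivatives, or with subgradients of the conjugates as in Yamada and Yamada (2021). The question does not arise in Section 3, where the dual objective is never differentiated.

### 4.2 Refined Fenchel-Young Inequality

The closest argument is that of Tran et al. (2025), who allow any closed proper convex penalty. Written with conjugates, Proposition 1 for a tilted loss is
$$f(z)+f^*(u)-\langle u,z\rangle\ge\frac\gamma2\|u-\nabla f(z)\|_2^2,$$
and they obtain their ball by applying this inequality twice. They derive it from the duality between smoothness and strong convexity, the inversion rule for subdifferentials, and the first-order characterization of strong convexity. Strong duality, uniqueness of the dual solution and the link equation are imported separately. In Section 3, Proposition 1 replaces the first group of results, and two one-variable derivatives together with (4) replace the second.

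### 4.3 Bounds Centered at the Current Gradient

Sun and Bach (2020) use smoothness on the primal side to bound, by the duality gap, the distance between the current gradient and the optimal one. Herzet et al. (2022) derive screening tests without a safe region, and recover a variant of the Gap Safe test when $f^*$ is strongly convex. In our notation, both results are centered at the current gradient, which corresponds to the point $\rho$ of Remark 5. Theorem 2 allows any dual feasible center.

## 5. Conclusion

The Gap Safe sphere follows, with its original radius and under its original assumptions, from the decrease guaranteed by one gradient step. The same short argument identifies the dual solution and justifies the screening test. It also separates the roles of the two hypotheses on the loss: smoothness makes the test safe, and convexity ensures that the radius vanishes at the optimum.

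## References

C. F. Dantas, E. Soubies, and C. Févotte. Expanding boundaries of Gap Safe screening. *Journal of Machine Learning Research*, 22, 2021. arXiv:2102.10846.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8(4):667–698, 2012.

O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In *ICML*, 2015. arXiv:1505.03410.

C. Herzet, C. Elvira, and H.-P. Dang. Region-free safe screening tests for $\ell_1$-penalized convex problems. In *EUSIPCO*, 2022. hal-03806099.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 18, 2017. arXiv:1611.05780.

E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

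Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718, 2020.

T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. *Open Journal of Mathematical Optimization*, 6, article 7, 2025. Numbering follows arXiv:2312.00640.

H. Yamada and M. Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. arXiv:2102.04108, 2021.
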